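# Minimax-optimal AUC Maximization from Biased Positive-unlabeled Data with Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the ROC curve (AUC) can be maximized from biased positive and unlabeled (PU) data when the labeled positives carry confidence values. The existing guarantee covers finite classes, decays as an inverse square root of the sample size, and is linear in the error of the estimated labeling probability. In this paper, we determine the minimax rate of this problem. Let $v$ be the ratio of class complexity to effective sample size, $\Delta$ the approximation error of the class, and $\rho$ the relative error of a conservative estimate of the labeling probability. We propose a method whose excess AUC risk is of order

$$v+\min\{\sqrt v,(\Delta v)^{1/3}\}+\min\{\rho,\sqrt{\rho\Delta}\},$$

plus a term linear in the confidence error. The bound holds for finite and VC classes, and for both the zero-one and sigmoid losses. For large finite classes, we prove a lower bound that matches it up to an absolute constant. We further show that, when $\Delta=0$, the rate $v$ is attainable from the order of the confidence values alone.

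## 1 Introduction

When positive instances are rare, a classifier is usually judged by its AUC. In many such tasks, verified negatives are unavailable, and the labeled positives over-represent the cases that are easy to recognize. Kumagai et al. (2026a) showed that this bias can be corrected if each labeled positive comes with its confidence, i.e., its posterior probability of being positive. They weight each labeled instance by its confidence divided by an estimate $\hat u$ of its labeling probability $u$.

Their excess-risk theorem (Theorem B.4) concerns a finite score class $\mathcal S$ and an estimate $\hat u\ge\delta$ from a finite class $\mathcal U_\delta$. Its leading terms are

$$\frac1{1-\pi}\left[\frac c\delta\sqrt{\frac{\log(|\mathcal S||\mathcal U_\delta|/\tau)}{N^{\rm p}}}+\frac{\epsilon_u}{\delta}+\frac{c\,\epsilon_r}{\delta}\right].\tag{1}$$

Here $\pi$ is the class-prior, $c$ the labeling rate of positives, $N^{\rm p}$ the number of labeled positives, and $\tau$ the failure probability. The quantities $\epsilon_u$ and $\epsilon_r$ are uniform errors of $\hat u$ and of the confidence. Since $N^{\rm p}$ is small and $u$ must be estimated from the same data, the first two terms can be large. Their Proposition 4.1 adds that strictly increasing distortions of the confidence preserve the optimal ranking. It is a population statement and uses the exact $u$.

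We improve both results. Our key idea is that a window containing a fraction $q$ of a ranked list can contain at most mass $q$ of any level set of the posterior. Inverse weighting ignores this constraint. We enforce it at every confidence level, which removes most of the weighting error for nearly optimal score functions. We obtain three theorems.

- Theorem 4.1 gives the rate in the abstract, without knowledge of $\Delta$ and without a margin condition. For a well-specified class, it is of order $1/N^{\rm p}$ up to logarithms, even if $\hat u$ underestimates $u$ and is inconsistent.
- Theorem 4.2 shows that this rate, including the cube root and the geometric mean, cannot be improved by any learner.
- Theorem 4.3 gives the fast rate for well-specified classes uniformly over all strictly increasing distortions, with no estimate of $u$.

## 2 Related Work

Sakai et al. (2018) studied AUC maximization from PU data with unbiased labeled positives. Kumagai et al. (2026b) rewrote the partial AUC for PU data, and Zavitsanos et al. (2026) corrected average precision by inverse propensity weights. For the AUC with selection bias and confidence, Eq. (1) is the only finite-sample guarantee we know.

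Minimax results exist for biased PU classification. Coudray et al. (2023) assume a known propensity score and obtain fast rates under Massart noise. Mansouri and Ben-David (2025) allow an unknown selection mechanism in the realizable case with deterministic labels. They analyze the smallest-consistent-set rule of Liu et al. (2002), which we use as a subroutine in Section 4.4. In contrast, we treat ranking with an arbitrary posterior and quantify the interaction between selection error and approximation error.

In supervised ranking, Clémençon et al. (2008) obtained fast rates under a noise condition. Clémençon and Vayatis (2010) built score functions by overlaying estimated level sets. Our Lemma A.4 is a relative of the constant-factor reduction of Balcan et al. (2008).

The constraint that positive mass cannot exceed total mass underlies class-prior estimation (Blanchard et al., 2010) and the non-negative PU risk (Kiryo et al., 2017). Multiplicative bounds on propensity errors come from sensitivity analysis (Tan, 2006). Our contribution is to impose the constraint along a ranking at each confidence level, and to determine the resulting rates.

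## 3 Preliminaries

Let $x\in\mathcal X$ be an instance with class $y\in\{0,1\}$. Put $\eta(x)=p(y=1|x)$ and $\pi=p(y=1)\in(0,1)$. For a score function $s:\mathcal X\to\mathbb R$, let $f_s$ be either the zero-one loss or the sigmoid loss:

$$f_s(x,x')=I(s(x)<s(x'))+\tfrac12I(s(x)=s(x'))\qquad\text{or}\qquad f_s(x,x')=\sigma(s(x')-s(x)).$$

With $x,x'$ independent draws from the marginal distribution, the AUC risk is

$$\mathcal R(s)=\frac{\mathbb E[\eta(x)(1-\eta(x'))f_s(x,x')]}{\pi(1-\pi)}.$$

Let $\mathcal R^*$ be the zero-one risk of $\eta$. Both losses satisfy $f_s(x,x')+f_s(x',x)=1$, and $a(1-b)-(a-b)_+$ is symmetric in $(a,b)$. This gives the standard identity (Clémençon et al., 2008)

$$\pi(1-\pi)\,(\mathcal R(s)-\mathcal R^*)=D(s):=\mathbb E[(\eta(x)-\eta(x'))_+f_s(x,x')].\tag{2}$$

## 4 Proposed Method

### 4.1 Problem Formulation

Let $o\in\{0,1\}$ indicate that an instance is labeled. Negatives are never labeled, and a positive is labeled with probability $e(x)>0$. Hence $u(x):=p(o=1|x)=e(x)\eta(x)$. Write $c=p(o=1|y=1)$.

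We use the one-sample scenario. We observe $V\ge3$ independent pairs $(x_i,o_i)$, and a confidence $\tilde r(x_i)\in[0,1]$ whenever $o_i=1$. The number $N^{\rm p}$ of labeled instances is random, with mean $c\pi V$. We write $Pg$ for the expectation of $g(x,o)$ and $\hat Pg$ for its sample average.

Let $\mathcal G$ consist of the sets $\{s>\theta\}$ and $\{s\ge\theta\}$ with $s\in\mathcal S$ and $\theta\in[-\infty,\infty]$. For $\tau\in(0,1)$, define

$$d=\begin{cases}\log(|\mathcal S|V/\tau)&\text{if $\mathcal S$ is finite},\\ d_0\log^2V+\log(1/\tau)&\text{if $\mathcal G$ has VC dimension $d_0$}.\end{cases}$$

Either value may be used when both apply. We make the usual separability assumption, so that suprema over $\mathcal G$ reduce to countable ones. The approximation error is $\Delta=\inf_{s\in\mathcal S}\mathcal R(s)-\mathcal R^*$. The letter $C$ denotes absolute constants.

**Assumption 1.** There are $\gamma\in(0,1]$, $\rho\ge0$ and $\rho_0,\epsilon_r\in[0,1]$ such that, on $\{\eta>0\}$ outside a fixed null set,

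$$\hat u\ge\gamma\eta,\qquad 1-\rho_0\le u/\hat u\le1+\rho,\qquad|\tilde r-\eta|\le\epsilon_r.$$

The estimate $\hat u$ may depend on the data in any way. The assumptions behind Eq. (1) imply Assumption 1 with $\gamma=\delta$, $\rho=\epsilon_u/\delta$ and $\rho_0=\min\{1,\epsilon_u/\delta\}$.

We call $\hat u$ *conservative* if $\rho_0=0$. If a valid $\rho_0\le1/2$ is known, then $(1-\rho_0)\hat u$ is conservative, with parameters $\gamma/2$ and $2(\rho+\rho_0)$.

### 4.2 AUC Risk Estimator with a Mass Constraint

For each $s$, let $\Phi_s$ be the following family of thresholding functions, with $\theta\in[-\infty,\infty]$ and $\beta\in[0,1]$:

$$I(s>\theta)+\beta I(s=\theta)\quad\text{(zero-one loss)},\qquad 1-\exp(-\exp(s-\theta))\quad\text{(sigmoid loss)}.$$

For $q\in[0,1]$, take $\phi_{s,q}\in\Phi_s$ with $\hat P\phi_{s,q}=q$. This function selects the top fraction $q$ of the sample. Define

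$$W_{s,t}(q)=\frac1V\sum_{i:\,o_i=1}\frac{I(\tilde r(x_i)>t)}{\hat u(x_i)}\,(1-\phi_{s,q}(x_i)).$$

It estimates the mass of $\{\eta>t\}$ that the selection misses. The integral of $W_{s,t}(q)$ over $(t,q)\in[0,1]^2$ is the objective of Kumagai et al. (2026a), up to normalization and diagonal terms.

A true missed mass decreases by at most $q'-q$ between $q$ and $q'$. We therefore replace integration over $q$ with the functional

$$H(W)=\int_0^1\inf_{q'\in[q,1]}\{W(q')+q'-q\}\,dq.$$

Let $\Lambda=\{2^{-j}:j\ge2,\ 2^j\le2V\}$ and $k_\lambda=(1+\lambda)/(1-\lambda)$. With $C_1$ the absolute constant of Lemma A.2, our objective is

$$\hat L_\lambda(s)=\int_0^1H(k_\lambda W_{s,t})\,dt+\frac{3C_1d}{\lambda\gamma V}.\tag{3}$$

> **Algorithm 1: Training with the mass constraint**
>
> **Require:** PU data with confidence, $\hat u$, $\gamma$, $\mathcal S$ and $\tau$.
> 1. Form the objective in Eq. (3) for each $\lambda\in\Lambda$.
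> 2. Find $(\hat s,\hat\lambda)$ with $\hat L_{\hat\lambda}(\hat s)\le\inf_{s\in\mathcal S,\lambda\in\Lambda}\hat L_\lambda(s)+\xi_{\rm opt}$.
> 3. Return $\hat s$.

The algorithm does not use $\pi$, $c$, $\rho$, $\rho_0$, $\epsilon_r$ or $\Delta$. For the zero-one loss, evaluating Eq. (3) takes one sort of the scores and one running minimum for each distinct confidence value.

### 4.3 Minimax Excess Risk

Define

$$\Psi(v,\rho,\Delta)=v+\min\{\sqrt v,(\Delta v)^{1/3}\}+\min\{\rho,\sqrt{\rho\Delta}\}.$$

**Theorem 4.1.** *Suppose that Assumption 1 holds. Let $v=d/(\gamma\pi V)$ and $\chi=\min\{1,\hat P[I(\eta>0)+o/\hat u]\}$. For either loss, with probability at least $1-\tau$, Algorithm 1 satisfies*

$$\mathcal R(\hat s)-\inf_{s\in\mathcal S}\mathcal R(s)\le\frac C{1-\pi}\left[\Psi(v,\rho,\Delta)+\rho_0+\frac{\chi\epsilon_r+\xi_{\rm opt}}\pi\right].$$

The proof is in Section A.1. To compare with Eq. (1), take its assumptions with $\epsilon_u\le\delta/2$, since that bound is vacuous otherwise. Then $u\ge\delta/2$ on $\{\eta>0\}$, so $c\ge\delta/2$ and $\mathbb E\chi\le3c\pi/\delta$. Also $v=(c/\delta)\,d/\mathbb EN^{\rm p}$. Apart from constants and the additive $\log V$ in $d$, our terms are thus no larger in expectation than those of Eq. (1).

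Even for large $\Delta$, the factor $c/\delta$ in the statistical term becomes $\sqrt{c/\delta}$, and $|\mathcal U_\delta|$ disappears. As $\Delta$ decreases from $\sqrt v$ to $v^2$, that term improves from $\sqrt v$ to $v$.

The gain in $\rho$ requires a new estimator. Consider two equally likely points with posteriors $\frac12$ and $\frac12(1+\rho/2)$, where $0<\rho\le1$. Let $u/\hat u$ equal $1+\rho$ and $1$ on them, and let $\mathcal S$ contain both orders. The inverse-weighted population objective ranks by $\eta u/\hat u$, so its zero-one excess risk is at least $\rho/4$. Theorem 4.1 gives $O(v)$.

**Theorem 4.2.** *Let $K\ge\max\{V^2,2^{36}\}$, $0<\pi\le1/2$, $0<\gamma\le1/3$, $0\le\rho\le1/\gamma-1$, $\epsilon_r\in[0,1]$ and $\bar\Delta\in(0,1]$. Put $v=\log K/(\gamma\pi V)$. For either loss, there is a class $\mathcal S$ of $K$ score functions with the following property. For every learner, some problem with class-prior $\pi$ and $\Delta\le\bar\Delta$ satisfies Assumption 1 with $\rho_0=0$ and has*

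$$\mathbb E\,\mathcal R(\hat s)-\min_{s\in\mathcal S}\mathcal R(s)\ge\frac1C\min\left\{1,\ \Psi(v,\rho,\bar\Delta)+\frac{\epsilon_r}\pi\right\}.$$

*The learner may know all the parameters and may return a function outside $\mathcal S$. For the zero-one loss, $\bar\Delta=0$ is also allowed.*

The proof is in Section A.2. The restriction on $\rho$ loses nothing, because $u\le\eta\le\hat u/\gamma$. Theorem 4.1 with $\tau=1/V$ has $d\le2\log K$ and gives the same order in expectation. Hence, in this range, the minimax risk for conservative estimates is determined up to an absolute constant, jointly in all the parameters.

### 4.4 Robustness to Unknown Monotone Distortions

Now suppose that $\tilde r=h(\eta)$ for an unknown strictly increasing $h$, and that no estimate of $u$ is available.

> **Algorithm 2: Training from the order of the confidence values**
>
> 1. Let $r_1>\dots>r_J$ be the distinct observed confidence values.
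> 2. For $1\le j\le J$, let $G_j$ minimize $\hat P(G)$ among the sets $G\in\mathcal G$ that contain every labeled instance with confidence at least $r_j$.
> 3. Put $G_0=\emptyset$, $G_{J+1}=\mathcal X$ and $q_j=\hat P(G_j)$.
> 4. Return $\hat s=\frac12\sum_{j=0}^J(q_{j+1}-q_j)(1_{G_j}+1_{G_{j+1}})$.

**Theorem 4.3.** *Consider the zero-one loss, and suppose that some $s^*\in\mathcal S$ has $\mathcal R(s^*)=\mathcal R^*$. For every strictly increasing $h$, with probability at least $1-\tau$, Algorithm 2 satisfies*

$$\mathcal R(\hat s)-\mathcal R^*\le\frac C{1-\pi}\inf_{0<\gamma\le1}\left[\frac d{\gamma\pi V}+\Pr(e(x)<\gamma\mid y=1)\right].$$

The proof is in Section A.3. The algorithm has no tuning parameter, and positivity of $e$ suffices for consistency. If $e\ge\gamma$, the rate is $d/(\gamma\pi V)$. Case (a) in Section A.2 shows that this is optimal in the range of Theorem 4.2, even when $h$ and $e$ are known.

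## 5 Conclusion

We determined the minimax excess AUC risk for biased PU data with confidence. We also showed that the order of the confidence values suffices for the fast rate with a well-specified class. Our results are statistical: we give no efficient minimization procedure for general classes and report no experiments. The lower bound is for worst-case finite classes, and we do not claim that the logarithms in the VC bound are sharp.

## Appendix A: Theoretical Analysis

We begin with three lemmas. For $t\ge0$, let $A_t=\{\eta>t\}$ and $a_t=P(A_t)$. For $\phi:\mathcal X\to[0,1]$, define

$$T_t(\phi)=P[1_{A_t}(1-\phi)],\qquad F_t(\phi)=P[1_{A_t^c}\phi],\qquad D_t(s)=\mathbb E[1_{A_t}(x)1_{A_t^c}(x')f_s(x,x')].$$

Then $\int_0^1a_t\,dt=\pi$ and $\int_0^1D_t(s)\,dt=D(s)$. A hat denotes the same quantity under $\hat P$, with pairs drawn from $\hat P\otimes\hat P$.

**Lemma A.1.** *Fix $s$ and $t$. For each $q\in[0,1]$ there is $\phi_q\in\Phi_s$ with $P\phi_q=q$, unique up to null sets. The function $F(q)=F_t(\phi_q)$ is nondecreasing, $T(q)=T_t(\phi_q)$ is nonincreasing, and both are continuous. Moreover,*

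$$F(q)-T(q)=q-a_t,\qquad F(q)T(q)\le D_t(s),\qquad\int_q^1T\le D_t(s)+\tfrac12T(q)^2,$$

*with equality in the last relation at $q=0$. The same holds under $\hat P$.*

*Proof.* Give $x$ a random key. For the zero-one loss, the key is $s(x)$ with ties broken by an independent uniform variable. For the sigmoid loss, it is $s(x)$ plus a standard Gumbel variable; the difference of two independent such variables is logistic (see Yellott, 1977).

In both cases, $f_s(x,x')$ is the probability that $x$ has the smaller key. The family $\Phi_s$ consists of the conditional probabilities that the key exceeds a threshold. It is totally ordered, which gives uniqueness.

Keys have no atoms, so the mass $Q$ of the keys above that of $x$ is uniform on $[0,1]$. Thus $\phi_q(x)=\Pr(Q<q\mid x)$, and

$$F(q)=\Pr(x\notin A_t,Q<q),\qquad T(q)=\Pr(x\in A_t,Q\ge q),$$

$$D_t(s)=\Pr(x\in A_t,\ x'\notin A_t,\ Q'<Q).$$

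All claims except the last follow at once. Finally, $\int_q^1T=\Pr(x\in A_t,\ q\le Q'<Q)$. The part with $x'\in A_t$ equals $T(q)^2/2$ by symmetry. The rest is at most $D_t(s)$, with equality at $q=0$. ∎

Let $\mathcal M_s\supseteq\Phi_s$ be the set of nondecreasing $[0,1]$-valued functions of $s$. For $g\ge0$, put ${\rm dev}_\lambda(g)=|\hat Pg-Pg|-\lambda Pg$. Given nonrandom weights $\omega_1,\omega_2,\omega_3\ge0$ that are functions of $(x,o)$, define

$$m_{s,t}=\sum_{j=1}^3\sup_{\phi\in\mathcal M_s}{\rm dev}_\lambda(\omega_j1_{A_t}(1-\phi)),$$

$$n_{s,t}=\sup_{\phi\in\mathcal M_s}{\rm dev}_\lambda(1_{A_t}(1-\phi))+\sup_{\phi\in\mathcal M_s}{\rm dev}_\lambda(1_{A_t^c}\phi).$$

All five suprema are nonnegative. Their dependence on $\lambda$ is left implicit.

**Lemma A.2.** *Suppose that $\omega_j\eta\le B$ and $P\omega_j\le B$ for each $j$. There is an absolute constant $C_1$ such that, with probability at least $1-\tau/2$, for all $s\in\mathcal S$ and $\lambda\in\Lambda$,*

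$$\int_0^1m_{s,t}\,dt\le\frac{C_1Bd}{\lambda V},\qquad\int_0^1n_{s,t}\,dt\le\frac{C_1d}{\lambda V}.$$

*Proof.* We treat one weight $\omega$. The two terms of $n_{s,t}$ are handled identically with $B=1$.

Each $\phi\in\mathcal M_s$ is a mixture of indicators of level sets of $s$, and ${\rm dev}_\lambda$ is convex. It therefore suffices to consider $g_{t,G}=\omega1_{A_t\setminus G}$ for $G\in\mathcal G'$, where $\mathcal G'$ is chosen as follows. In the finite case, $\mathcal G'$ consists of the level sets of one fixed $s$, and we put $d_1=1$. In the VC case, $\mathcal G'=\mathcal G$ and $d_1=d_0\log(V+1)$.

*Expectation.* Fix $t$ and $\lambda\in(0,1/4]$. The functions $g_{t,G}$ take values in $[0,b]$ with $b=B/t$. We use offset symmetrization (Liang et al., 2015). For a ghost sample $\hat P'$ and $k=1\pm\lambda/2$,

$$\pm(\hat P-\hat P')g-\lambda\hat P'g=\pm k(\hat P-\hat P')g-\tfrac\lambda2(\hat P+\hat P')g.$$

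Hence, with independent random signs $\varepsilon_i$,

$$\mathbb E\sup_G\,[\pm(\hat P-P)g_{t,G}-\lambda Pg_{t,G}]\le\frac2V\,\mathbb E\sup_G\sum_i(k\varepsilon_i-\tfrac\lambda2)\,g_{t,G}(x_i,o_i).$$

Given the data, each summand $Y$ satisfies $\mathbb E\exp(\beta Y)\le1$ for $\beta=\lambda/(k^2b)$. For one score function, the sums are partial sums in score order, and the maximal inequality for nonnegative supermartingales bounds the expected supremum by $1/\beta$. In the VC case, Sauer's lemma and Jensen's inequality bound it by $d_1/\beta$. Thus

$$\mathbb E\sup_G{\rm dev}_\lambda(g_{t,G})\le\frac{CBd_1}{\lambda Vt}.$$

The same expectation is also at most $2P\omega\le2B$. Splitting the integral at $t=1/V$ gives

$$\mathbb E\int_0^1\sup_G{\rm dev}_{\lambda/8}(g_{t,G})\,dt\le\mu:=\frac{CBd_1\log V}{\lambda V}.$$

*Concentration.* Let $\mathcal F$ consist of the functions $g=\int_0^1g_{t,G(t)}\,dt$ for measurable selections $G(t)\in\mathcal G'$. They satisfy $0\le g\le\omega\eta\le B$. By convexity, $\mathbb E\sup_{\mathcal F}{\rm dev}_{\lambda/8}\le\mu$.

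We rescale as in Bartlett et al. (2005). For $z>0$, put

$$Z=\sup_{g\in\mathcal F}\min\{1,z/Pg\}\,|\hat Pg-Pg|.$$

Then $\mathbb EZ\le\mu+\lambda z/8$, and the rescaled functions have variance at most $Bz$.

For $[0,B]$-valued functions with variance at most $\varsigma^2$, the inequality of Bousquet (2002) implies

$$Z\le2\mathbb EZ+\sqrt{2\varsigma^2\ell/V}+\frac{4B\ell}{3V}$$

with probability at least $1-\exp(-\ell)$. Here this yields $Z\le\lambda z/2+2\mu+3B\ell/(\lambda V)$. Choose $\lambda z=4\mu+6B\ell/(\lambda V)$. Then $Z\le\lambda z$, and so $\sup_{\mathcal F}{\rm dev}_\lambda\le\lambda z$.

For each sign of the deviation, the integral of the supremum over $G$ equals the supremum over selections. Both one-sided suprema are nonnegative because $\mathcal X\in\mathcal G'$. Therefore

$$\int_0^1\sup_G{\rm dev}_\lambda(g_{t,G})\,dt\le2\lambda z.$$

A union bound over the five terms, over $\Lambda$, and over $\mathcal S$ in the finite case requires only $\ell\le Cd$. ∎

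**Lemma A.3.** *For all $s$, $t$ and $\lambda\in\Lambda$,*

$$(1-\lambda)^2D_t(s)-2n_{s,t}\le\hat D_t(s)\le(1+\lambda)^2D_t(s)+3n_{s,t}.$$

*Proof.* Both $1-f_s(\cdot,x')$ and $f_s(x,\cdot)$ belong to $\mathcal M_s$. Replace $\hat P$ by $P$ first in $x$ and then in $x'$. Each replacement costs a factor $1\pm\lambda$ and an additive $n_{s,t}$. ∎

### A.1 Proof of the Upper Bound (Theorem 4.1)

Since $u/\hat u\le1/\gamma$, we may assume $1+\rho\le1/\gamma$. Define the nonrandom functions

$$w_-=\frac{1-\rho_0}u,\qquad w_+=\min\left\{\frac{1+\rho}u,\frac1{\gamma\eta}\right\}$$

on $\{\eta>0\}$, and set them to zero elsewhere. By Assumption 1, $w_-\le1/\hat u\le w_+$ on $\{\eta>0\}$. We work on the event of Lemma A.2 for the weights $ow_-$, $ow_+$ and $uw_+$, with $B=1/\gamma$.

The functional $H$ is monotone and commutes with the addition of constants. Write $\hat T_t(q)=\hat T_t(\phi_{s,q})$, and similarly $\hat F_t(q)$. By Lemma A.1, $\hat T_t(q)+q$ is nondecreasing, so

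$$H(\hat T_t)=\int_0^1\hat T_t=\hat D_t(s)+\tfrac12\hat a_t^2.\tag{4}$$

Put $\hat\Theta=\frac12\int_0^1\hat a_t^2\,dt$, which does not depend on $s$ or $\lambda$. Note that $k_\lambda\le5/3$.

**Step 1: a lower bound on the objective.** Let $t'=t+\epsilon_r\le1$. Every labeled instance in $A_{t'}$ has confidence above $t$, so

$$W_{s,t}(q)\ge(1-\lambda)(1-\rho_0)T_{t'}(\phi_{s,q})-m_{s,t'}.$$

Since $(1+\lambda)T_{t'}\ge\hat T_{t'}-n_{s,t'}$, we get

$$k_\lambda W_{s,t}\ge\hat T_{t'}-\rho_0\hat a_{t'}-n_{s,t'}-2m_{s,t'}.$$

Apply $H$ and integrate over $t'\in[\epsilon_r,1]$. For the remaining values of $t$, use $H(k_\lambda W_{s,t})\ge0$. The omitted levels $t'<\epsilon_r$ account for at most $\chi\epsilon_r$, because Eq. (4) is at most $\hat a_0\le\chi$. The penalty in Eq. (3) absorbs the deviations. Thus, for all $s$ and $\lambda$,

$$\hat L_\lambda(s)\ge\hat D(s)+\hat\Theta-\rho_0\hat P\eta-\chi\epsilon_r.\tag{5}$$

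**Step 2: an upper bound on the objective.** Fix $s$ and $\lambda$, and put $\kappa=k_\lambda^2(1+\rho)-1$. Then $\kappa\le3\rho+8\lambda$ and $\kappa\le3/\gamma$. Fix $t\le1-\epsilon_r$, and drop $s$ and $t$ from the notation for $a,T,F,D,m,n$.

Every labeled instance with confidence above $t+\epsilon_r$ lies in $A_t$. Let $g=1_{A_t}(1-\phi_{s,q})$. Since $P[ow_+g]=P[uw_+g]$ and $uw_+\le1+\rho$,

$$W_{s,t+\epsilon_r}(q)\le(1+\lambda)P[uw_+g]+m\le k_\lambda\big((1+\rho)\hat T(q)+m\big)+m.$$

Hence $k_\lambda W_{s,t+\epsilon_r}\le(1+\kappa)\hat T+5m$.

Take any $q_0\in[0,1]$, and abbreviate $\hat T^\circ=\hat T(q_0)$ and $\hat F^\circ=\hat F(q_0)$. In the definition of $H$, choose $q'=\max\{q,q_0\}$. For $q\le q_0$,

$$\hat T^\circ+q_0-q-\hat T(q)=\hat F^\circ-\hat F(q)\le\hat F^\circ.$$

Using Lemma A.1 and $q_0+\hat T^\circ=\hat a+\hat F^\circ$, we obtain

$$\begin{aligned}H((1+\kappa)\hat T)-H(\hat T)&\le q_0(\hat F^\circ+\kappa\hat T^\circ)+\kappa\big(\hat D+\tfrac12(\hat T^\circ)^2\big)\\&\le\kappa\hat D+(\hat a+\hat F^\circ)(\hat F^\circ+\kappa\hat T^\circ).\end{aligned}\tag{6}$$

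We choose $q_0$ using the population distribution. The function $F-\kappa T$ is continuous, nonpositive at $q=0$ and nonnegative at $q=1$. So some $\phi\in\Phi_s$ has $F(\phi)=\kappa T(\phi)=:z$. Since $T\le a$ and $FT\le D$,

$$z\le\min\{1,\kappa a,\sqrt{\kappa D}\}.$$

Let $q_0=\hat P\phi$, so that $\phi=\phi_{s,q_0}$ on the sample. Then

$$\hat F^\circ+\kappa\hat T^\circ\le3z+(1+\kappa)n,\qquad\hat a+\hat F^\circ\le\min\{1,\ 2(a+z+n)\}.$$

Together with $\hat D\le2D+3n$, these bound Eq. (6) by $6az+8\kappa D+(7+4\kappa)n$.

Now integrate over $t$, using $\int a_t^2\,dt\le\pi$, the Cauchy–Schwarz inequality and $\kappa\le3/\gamma$. For the confidence levels $t<\epsilon_r$ not yet covered, use

$$H(k_\lambda W_{s,t})\le\min\{\tfrac12,\ k_\lambda\hat P[o/\hat u]\}\le2\chi.$$

The result is

$$\hat L_\lambda(s)\le\hat D(s)+\hat\Theta+2\chi\epsilon_r+CE_\lambda(s),\tag{7}$$

where

$$E_\lambda(s)=\kappa D(s)+\min\{\kappa\pi,\sqrt{\kappa\pi D(s)}\}+\frac{\pi v}\lambda.$$

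**Step 3: conclusion.** Apply Eq. (5) to $(\hat s,\hat\lambda)$ and Eq. (7) to an arbitrary $(s,\lambda)$. The term $\hat\Theta$ cancels. Moreover, $\hat P\eta=\int\hat a_t\,dt\le2\pi+C_1d/(\lambda V)$. Next apply Lemma A.3, with the same $\lambda$, to both $\hat s$ and $s$. Since $k_\lambda^2-1\le\kappa$,

$$D(\hat s)-D(s)\le C\,[E_\lambda(s)+\pi\rho_0+\chi\epsilon_r+\xi_{\rm opt}].$$

Let $D(s)$ tend to its infimum, which is at most $\pi\Delta$.

The theorem is trivial if $v>1$ or $\rho\Delta>1$, because the excess risk and $\Delta$ are at most one. Otherwise $\rho\Delta\le\min\{\rho,\sqrt{\rho\Delta}\}$, and the same holds with $\lambda$ in place of $\rho$. The limit of $E_\lambda(s)/\pi$ is then at most

$$C\left[\min\{\rho,\sqrt{\rho\Delta}\}+\min\{\lambda,\sqrt{\lambda\Delta}\}+v/\lambda\right].$$

The choice $\lambda=\min\{\frac14,\sqrt v\}$ bounds the last two terms by $C\sqrt v$. The choice $\lambda=\min\{\frac14,v^{2/3}\Delta^{-1/3}\}$ bounds them by $C(v+(\Delta v)^{1/3})$. Since $v\ge1/V$, both choices are within a factor of two of a point of $\Lambda$. Eq. (2) completes the proof. ∎

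### A.2 Proof of the Lower Bound (Theorem 4.2)

Let $x=(b,l,z)\in\{0,1\}^K\times\mathbb N\times[0,1)$. Let $\mathcal S=\{s_1,\dots,s_K\}$ with $s_j(x)=-Lb_j$. For the zero-one loss take $L=1$. For the sigmoid loss take $L$ with $\sigma(-L)\le\bar\Delta/8$.

All coordinates are independent. Each $b_j$ is Bernoulli with mean $w\in[K^{-1/2},\frac12]$, $l$ is uniform on $\{1,\dots,M\}$, and $z$ is uniform.

**Step 1: a testing bound.** Suppose that model $j$ has posterior $\pi-g(b_j-w)$ for a constant $g\ge0$. Suppose also that its data law $\mathbb P_j$ satisfies $\mathbb E_0(d\mathbb P_j/d\mathbb P_0)^2\le K^{1/4}$ for a common law $\mathbb P_0$. We claim that every learner satisfies

$$\frac1K\sum_j\mathbb E_j[\mathcal R_j(\hat s)-\mathcal R_j(s_j)]\ge\frac{gw}{16\pi}.\tag{8}$$

Let $Q_s(x)=\mathbb E_{x'}f_s(x,x')\in[0,1]$, and let

$$p_j(s)=\mathbb E[f_s(x,x')\mid b_j=1,\ b'_j=0]-\tfrac12\le\tfrac12.$$

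From $f_s(x,x')+f_s(x',x)=1$ we get

$${\rm Cov}(b_j,Q_s)=w(1-w)p_j(s),\qquad\mathcal R_j(s)=\frac12-\frac{gw(1-w)}{\pi(1-\pi)}\,p_j(s).$$

Also $p_j(s_j)\ge3/8$.

By Bessel's inequality, $w(1-w)\sum_jp_j(s)^2\le{\rm Var}(Q_s)\le1/4$. So, for any $s$, at most $32/w\le32\sqrt K$ indices have $p_j(s)>1/8$. By the Cauchy–Schwarz inequality,

$$\frac1K\sum_j\mathbb P_j\big(p_j(\hat s)>\tfrac18\big)\le\big(K^{1/4}\cdot32K^{-1/2}\big)^{1/2}\le\frac14.$$

The average of $\mathbb E_jp_j(\hat s)$ is therefore at most $1/4$, which proves Eq. (8).

**Step 2: hidden negatives.** Fix $\beta\in(0,1]$ and put $\eta_0=\pi/(1-w\beta)\in[\pi,2\pi]$. For shifts $\zeta_1,\dots,\zeta_M\in[0,1)$, define

$$\eta(x)=\eta_0\big[1-b_j\,I\big((z+\zeta_l)\bmod1<\beta\big)\big],\qquad\tilde r\equiv\eta_0,\qquad\hat u\equiv\gamma\eta_0.$$

We use either $e\equiv\gamma$ or $e=\gamma(1+\rho b_j)$. In both cases the class-prior is $\pi$, the confidence is exact on $\{\eta>0\}$, and Assumption 1 holds with $\rho_0=0$.

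By Eq. (2), $\mathcal R(s_j)-\mathcal R^*\le2w^2\beta(1-\beta)$ for the zero-one loss. The sigmoid loss adds at most $4\sigma(-L)$. Hence $\Delta\le\bar\Delta$ whenever

$$w^2\beta(1-\beta)\le\bar\Delta/4.\tag{9}$$

We use a no-collision argument, as in Ben-David and Urner (2012). Draw the shifts independently and uniformly. Consider the $V$ training instances and two test instances, together with their classes and labeling indicators. Given that their coordinates $l$ are distinct, their joint law is the same as in the model with the same $e$ and with posterior

$$\eta_0(1-\beta b_j)=\pi-\eta_0\beta(b_j-w).$$

A collision has probability at most $(V+2)^2/M$. So the expected risks in the two models differ by $o(1)$ as $M\to\infty$, uniformly over learners. If Step 1 applies to the averaged models, then for large $M$ some $j$ and some shifts give expected excess risk at least $w\beta/32$.

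Put $v_0=\min\{v,1\}/12$. Our assumptions give $v_0\ge K^{-1/2}$. Let $\mathbb P_0$ be the law under which $o$ is independent of $x$ and has mean $u_0=\gamma\eta_0\le1/3$. Step 1 applies in two situations.

- If $e\equiv\gamma$, one observation has $\chi^2$-divergence $w\beta^2u_0/(1-u_0)\le3\gamma\pi w\beta^2$ from its law under $\mathbb P_0$. The second moment in Step 1 is at most $\exp(3\gamma\pi Vw\beta^2)$, so it suffices that $w\beta^2\le v_0$.
- If $e=\gamma(1+\rho b_j)$ and $\beta=\rho/(1+\rho)$, then $\mathbb P_j=\mathbb P_0$.

**Step 3: choice of parameters.** Each of (a)–(c) satisfies Eq. (9).

(a) Take $e\equiv\gamma$, $\beta=1$ and $w=v_0$. Then $w\beta=v_0$.

(b) Take $e\equiv\gamma$, $w=\min\{\frac12,(\bar\Delta/4)^{2/3}v_0^{-1/3}\}$ and $\beta=\sqrt{v_0/w}$. Then

$$w\beta=\sqrt{v_0w}=\min\{\sqrt{v_0/2},\ (\bar\Delta v_0/4)^{1/3}\}.$$

(c) For $\rho>0$, take $e=\gamma(1+\rho b_j)$, $\beta=\rho/(1+\rho)$ and $w=\frac12\min\{1,\sqrt{\bar\Delta/(\beta(1-\beta))}\}$. Then

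$$w\beta\ge\tfrac14\min\{1,\ \rho,\ \sqrt{\rho\bar\Delta}\}.$$

If $w<v_0$ in (b) or (c), the displayed value is below $v_0$, and (a) already gives it. Otherwise the parameters are admissible.

(d) For the confidence error, apply Step 1 directly. Take $w=1/2$, $g=2\min\{\epsilon_r,\pi/2\}$, $\tilde r\equiv\pi$ and $u=\hat u\equiv3\gamma\pi/2$. Since $\eta\in[\pi/2,3\pi/2]$ and $\gamma\le1/3$, we have $\gamma\eta\le u\le\eta$. All data laws coincide, and $\Delta\le\bar\Delta$ by Eq. (2). Eq. (8) gives $\min\{\epsilon_r/\pi,1/2\}/16$.

The largest of the four bounds is at least their average, which proves the theorem. ∎

### A.3 Proof of the Robustness Statement (Theorem 4.3)

We first show that averaging approximate top sets loses only a constant factor, even when they are not nested.

**Lemma A.4.** *Fix $t$ and $a\in[0,1]$. Let $\psi_q:\mathcal X\to[0,1]$ for $q\in[-2,3]$, with $\psi_q=0$ for $q<0$ and $\psi_q=1$ for $q>1$. Suppose that, for some $\zeta\ge0$,*

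$$F_t(\psi_q)\le2(q-a)_++\zeta(q),\qquad T_t(\psi_q)\le2(a-q)_++\zeta(q).$$

*Then $s=\int_0^1\psi_q\,dq$ satisfies $D_t(s)\le35\int_{-2}^3\zeta$ for the zero-one loss.*

*Proof.* It suffices to prove $D_t(s)\le35\ell$ for every $\ell\in(0,1]$ with $\ell\ge\int\zeta$. Put $g=1-s-a\in[-1,1]$. We have $g\le\int_a^1(1-\psi_q)\,dq$ and $-g\le\int_0^a\psi_q\,dq$. Therefore

$$P[1_{A_t}g_+]\le\ell,\qquad P[1_{A_t^c}(-g)_+]\le\ell.$$

Let $z\in[\sqrt\ell,1]$. If $g(x)\le z$, then $\int_0^{a+2z}\psi_q(x)\,dq\ge2z-g(x)\ge z$. Integrating over $A_t^c$ gives

$$z\,P(A_t^c\cap\{g\le z\})\le4z^2+\ell\le5z^2.$$

Similarly, $g(x)\ge-z$ implies $\int_{a-2z}^1(1-\psi_q(x))\,dq\ge z$, so $P(A_t\cap\{g\ge-z\})\le5z$.

A pair with $x\in A_t$ and $x'\notin A_t$ incurs a loss only if $g(x)\ge g(x')$. Such pairs with $g(x)\ge\sqrt\ell$ have mass at most $5P[1_{A_t}g_+]\le5\ell$. Those with $g(x')\le-\sqrt\ell$ likewise have mass at most $5\ell$. For the remaining pairs, both values lie in $(-\sqrt\ell,\sqrt\ell)$, so their mass is at most $(5\sqrt\ell)^2$. ∎

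*Proof of Theorem 4.3.* The infimum in the theorem is nonrandom, so it suffices to treat a fixed $\gamma$. We use the bound on $n_{s,t}$ from Lemma A.2 with $\lambda=1/4$.

**Step 1: sets without labeled instances.** Given the $x_i$, a set $E$ contains no labeled instance with probability at most $\exp(-V\hat P[u1_E])$. The sets $A_t\setminus G$ with $G\in\mathcal G$ have at most $\exp(Cd)$ traces on the sample. Also, $\eta\le u/\gamma+\eta I(e<\gamma)$.

Apply a union bound over the traces, and Bernstein's inequality to $\hat P[\eta I(e<\gamma)]$. With probability at least $1-\tau/2$, every $E=A_t\setminus G$ that contains no labeled instance satisfies

$$\hat P[\eta1_E]\le\varepsilon:=\frac{Cd}{\gamma V}+2\pi\Pr(e<\gamma\mid y=1).$$

Let $t_j=h^{-1}(r_j)$ for $1\le j\le J$, and let $t_{J+1}=0$. By construction, $A_{t_{j+1}}\setminus G_j$ contains no labeled instance. Hence

$$\hat P[\eta1_{A_{t_{j+1}}\setminus G_j}]\le\varepsilon\qquad(0\le j\le J).\tag{10}$$

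**Step 2: each $G_j$ is nearly optimal.** Since $D(s^*)=0$, almost surely every sample pair with $\eta(x_i)>\eta(x_k)$ has $s^*(x_i)>s^*(x_k)$.

For $1\le j\le J$, let $U_j=\{\eta\ge t_j\}$. Threshold $s^*$ at its smallest value over the labeled instances in $U_j$. The resulting set is feasible in Algorithm 2 and contains no sample point outside $U_j$. So $q_j\le\hat P(U_j)$, that is, $\hat P(G_j\setminus U_j)\le\hat P(U_j\setminus G_j)$.

For $\theta\in[t_{j+1},t_j]$, Eq. (10) now gives

$$\int_\theta^1\hat T_t(1_{G_j})\,dt=\hat P[(\eta-\theta)_+1_{G_j^c}]\le\varepsilon,$$

$$\int_0^\theta\hat F_t(1_{G_j})\,dt=\hat P[(\theta-\eta)_+1_{G_j}]\le t_j\hat P(G_j\setminus U_j)\le t_j\hat P(U_j\setminus G_j)\le\varepsilon.$$

Both integrals are also at most $\varepsilon$ for $G_0$ with $\theta=t_1$, and for $G_{J+1}$ with $\theta=0$.

**Step 3: aggregation.** The $q_j$ are nondecreasing, because the constraints in Algorithm 2 are nested. On each nondegenerate interval $[q_j,q_{j+1}]$, let $\psi_q$ interpolate linearly from $1_{G_j}$ to $1_{G_{j+1}}$. Extend it to $[-2,3]$ as in Lemma A.4. Then $\hat s=\int_0^1\psi_q\,dq$, and $\hat P\psi_q=q$ for $q\in[0,1]$.

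Put $\mu_t(q)=\min\{\hat F_t(\psi_q),\hat T_t(\psi_q)\}$, which vanishes for $q\notin[0,1]$. For $q\in[q_j,q_{j+1}]$, Step 2 with $\theta=t_{j+1}$ applies to both $G_j$ and $G_{j+1}$. Thus $\int_0^1\mu_t(q)\,dt\le2\varepsilon$.

Since $\hat F_t(\psi_q)-\hat T_t(\psi_q)=\hat P\psi_q-\hat a_t$, for all $q\in[-2,3]$ we have

$$\hat F_t(\psi_q)\le(q-\hat a_t)_++\mu_t(q),\qquad\hat T_t(\psi_q)\le(\hat a_t-q)_++\mu_t(q).$$

Each $\psi_q$ is a mixture of indicators of level sets of two functions $s,s'\in\mathcal S$. Put $\nu_t(q)=n_{s,t}+n_{s',t}$. Then $\int_0^1\nu_t(q)\,dt\le Cd/V$ and $F_t(\psi_q)\le2\hat F_t(\psi_q)+2\nu_t(q)$, and likewise for $T_t$.

Lemma A.4 therefore applies with $a=\hat a_t$ and $\zeta=2\mu_t+2\nu_t$. Integrating its conclusion over $t$ gives $D(\hat s)\le C(\varepsilon+d/V)$. Eq. (2) completes the proof. ∎
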